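\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\title{Selecting and Combining Recursive Forecasts:\\ Optimal Nonparametric Performance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study 1-step-ahead prediction of a geometrically ergodic time series with $2r$ moments by threshold recursions with $p$ coefficients. The recursions include the ARMA and GARCH filters and may be misspecified. Brownlees and Llorens-Terrazas bounded the excess risk of empirical risk minimization by a multiple of $\sqrt{p\log T/T}$ when $r\ge6$, $p<r-2$ and the thresholds are known. We obtain the rate $\sqrt{p/T}$ for every $r>2$, every $p$ and unknown thresholds. We then show that combining the empirical risk minimizer with one further forecast from the class gives the rate $(p/T)^{1-1/r}$ for every $r>1$. This requires no tuning and no identification, margin or small-ball condition, and it covers the square and QLIKE losses. Under the square loss, the first rate is minimax optimal among procedures that select a member of the class, and the second among all forecasting methods.
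\end{abstract}

\section{Introduction}

Fitting an ARMA or GARCH recursion by minimizing the in-sample loss is an instance of empirical risk minimization. Learning theory judges such a procedure by its excess risk, the gap between its out-of-sample loss and that of the best recursion in the class, without assuming that any recursion describes the data. Brownlees and Llorens-Terrazas (2021), henceforth BL, carried out this analysis for threshold recursions with $p$ coefficients and parameter-driven data with $2r$ moments. Their main theorem bounds the excess risk by a multiple of $\sqrt{p\log T/T}$, for large $T$ and with probability about $1-1/\log T$. It assumes $r\ge6$, $p<r-2$ and known thresholds.

In this paper we determine the optimal rates for this problem. We keep the risk measure of BL and cover all their data generating processes and all the losses they list. We allow any $r>1$, estimated thresholds, and a number of regimes that is unrelated to $r$ and may grow with $T$.

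There are three main results. Theorem \ref{thm:erm} shows that the empirical risk minimizer (ERM) has excess risk of order $\sqrt{p/T}$ if $r>2$ and $(p/T)^{1-1/r}$ if $r<2$. Theorem \ref{thm:star} shows that a second minimization, over combinations of the ERM with one other member of the class, gives the order $(p/T)^{1-1/r}$ for all $r>1$. Under the moment condition of BL this replaces $\sqrt{p\log T/T}$ by $(p/T)^{5/6}$. Theorem \ref{thm:lower} gives matching lower bounds, with no logarithmic gap. As applications we revisit the state space and volatility examples of BL.

The upper bounds rest on five propositions. We first control a single statistic that measures the extremes of the sample (Proposition \ref{prop:gamma}), and prove a Bernstein-type inequality with this statistic as remainder (Proposition \ref{prop:bern}). We then bound the empirical process of the loss (Proposition \ref{prop:unif}), compare conditional and stationary risks (Proposition \ref{prop:cond}), and exploit the curvature of the loss (Proposition \ref{prop:margin}). The central step is Proposition \ref{prop:unif}. There we split the loss into layers according to the size of the recent observations, and give each layer its own block length and covering resolution. The layers that determine the fast rate are visited only about $p$ times. For them, blocks of bounded length and a fixed resolution suffice, which is why no logarithm appears.

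We make three remarks on earlier work. First, the two-step procedure is the star algorithm of Audibert (2008). Proposition \ref{prop:margin} is a version of the inequality behind it, due to Liang, Rakhlin and Sridharan (2015) for the square loss and to Vijaykumar (2021) for curved losses. Aggregation in the natural parameter of an exponential family appears in Rigollet (2012). Audibert (2009) obtains moment-dependent rates for finite classes, and Mendelson (2017) treats heavy-tailed finite classes under norm equivalence. That selection from a nonconvex class can be suboptimal is known from Lee, Bartlett and Williamson (1998) and Juditsky, Rigollet and Tsybakov (2008). All these papers concern independent data.

Second, fast rates for dependent data are known under structural conditions. Alquier, Li and Wintenberger (2013) assume uniform mixing and a margin condition. Roy, Balasubramanian and Erdogdu (2021) and Brownlees and Gu\dh mundsson (2023) treat convex or linear classes under a small-ball condition. Ziemann, Tu, Pappas and Matni (2024) treat convex or correctly specified classes. None of these conditions is available here.

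Third, the closest antecedent of our fast rate is the online aggregation bound of Giraud, Roueff and Sanchez-Perez (2015), in which the exponent $1-1/r$ also occurs. It is a bound in expectation for finitely many predictors whose weights are updated during the evaluation period, and applying it to a grid of parameters costs a logarithm. Our procedure is fixed at time $T$ and has no such cost. Our lower bound applies to online methods as well.

Section \ref{sec:framework} sets out the framework, Section \ref{sec:erm} states the results and Section \ref{sec:app} applies them. Section \ref{sec:proof} derives the upper bounds from the five propositions, and Section \ref{sec:end} concludes. The remaining proofs are collected in two appendices.

\section{Basic Definitions and Assumptions}\label{sec:framework}

\paragraph{Data generating process.}
We observe $Y_t=g_y(Z_t)\in\mathcal Y\subseteq\mathbb R$ for $t\ge0$. Here $g_y$ is measurable and $\{Z_t\}$ is a possibly hidden Markov chain on a Polish space, with kernel $P$ and invariant law $\pi_Z$.

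\begin{asm}[Data generating process]\label{asm:dgp}
There are $r>1$, $A<\infty$, $\rho\in(0,1)$ and a measurable function $V\ge1+|g_y|^{2r}$ such that $\E V(Z_0)\le A$, $\pi_ZV\le A$ and
\[
\sup_{|v|\le V}|P^nv(z)-\pi_Zv|\le A\rho^nV(z)\qquad\text{for all $z$ and all $n\ge1$.}
\]
\end{asm}

This is $V$-geometric ergodicity. The chain need not start in its invariant law and $Y_t$ need not have a density. Appendix \ref{app:B} checks that Assumption A.1 of BL implies Assumption \ref{asm:dgp}, with $r$ equal to their $r_m$.

\paragraph{Algorithms.}
A prediction rule $\theta$ consists of $p=3K$ coefficients and thresholds $-\infty=c_0<c_1\le\dots\le c_{K-1}<c_K=\infty$. Its forecasts start from a fixed value $f_{\theta\,0}=f_0$ and follow
\begin{equation}\label{eq:rec}
f_{\theta\,t}=\sum_{k=1}^K(\alpha_{0k}+\alpha_{1k}Y_{t-1}+\beta_{1k}f_{\theta\,t-1})\mathbf 1\{c_{k-1}\le Y_{t-1}<c_k\}.
\end{equation}

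\begin{asm}[Algorithms]\label{asm:algo}
$\Theta$ is a nonempty set of rules with $|f_0|,|\alpha_{0k}|,|\alpha_{1k}|\le\overline\alpha$ and $|\beta_{1k}|\le\overline\beta<1$.
\end{asm}

Different rules in $\Theta$ may have different thresholds, and a regime may have arbitrarily small probability.

\paragraph{Loss function.}
We use the Bregman loss $L(y,v)=\psi(y)-\psi(v)-\psi'(v)(y-v)$ of a strictly convex function $\psi$ whose domain contains $\mathcal Y$.

\begin{asm}[Loss]\label{asm:loss}
For all observations in $\mathcal Y$ and all $\theta\in\Theta$, the forecasts, including $f_0$, lie in a closed interval $\mathcal F$ on which $\psi'$ exists and is Lipschitz with constant $C_\psi\ge1$. Moreover, $\E|\psi(Y_t)|<\infty$ for $t\ge1$.
\end{asm}

The Lipschitz requirement amounts to Condition 1(iii) of BL imposed on all of $\mathcal F$. It holds for the five losses in their Table 1, whose second derivatives $\psi''(v)$ are $2$, $(1+v^2)^{-1}$, $v^{-2}$, $v^{-1}$ and $(v+v^2)^{-1}$. For the last three, as in BL, the forecasts are bounded away from zero. Integrability of $\psi(Y_t)$ serves only to make risks finite.

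The formula for the integral of an inverse function gives, for $v,v'\in\mathcal F$,
\begin{equation}\label{eq:dual}
L(y,v)-L(y,v')=\int_{\psi'(v')}^{\psi'(v)}\big[(\psi')^{-1}(x)-y\big]\,dx .
\end{equation}
Hence the loss is $C_\psi^{-1}$-strongly convex in $\psi'(v)$. This holds even for a loss such as QLIKE that is not convex in $v$.

\paragraph{Dominating process.}
BL use a dominating process for each rule. We use one for the whole class. Let $\tau=\max\{\rho^{1/2},\overline\beta^{1/3}\}$ and $W_t=\sum_{i=0}^t\tau^iV(Z_{t-i})$, and write $\E_t$ for expectation given $Z_0,\dots,Z_t$. Since $\E_tV(Z_{t+m})\le A+A\tau^{2m}W_t$ for $m\ge1$, there is a constant $C_1=C_1(A,\tau)$ such that
\begin{equation}\label{eq:drift}
\E_tW_{t+n}\le C_1\tau^nW_t+C_1,\qquad \E W_t\le C_1,\qquad t,n\ge0 .
\end{equation}

\section{Empirical Risk Minimization}\label{sec:erm}

Fix $\gamma>0$ and put $M=\lceil\gamma T\rceil$. The empirical risk and the out-of-sample conditional risk are
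\[
R_T(\theta)=\frac1T\sum_{t=1}^TL(Y_t,f_{\theta\,t}),\qquad
R(\theta)=\E\Big[\frac1M\sum_{t=T+1}^{T+M}L(Y_t,f_{\theta\,t})\,\Big|\,Y_0,\dots,Y_T\Big],
\]
the latter computed under a regular conditional law. The ERM is any $\hat\theta\in\arg\min_\Theta R_T$. Throughout, empirical minima are assumed to be attained. The letters $C$ and $c$ denote positive constants that depend only on $(r,A,\rho,\overline\alpha,\overline\beta,C_\psi,\gamma)$ and may change from line to line. In particular, they do not depend on $K$, $\Theta$, $T$ or $\delta$. For $\delta\in(0,1)$ let
\[
\nu=\min\Big\{1,\frac{p+\log(1/\delta)}T\Big\}.
\]

\begin{thm}\label{thm:erm}
Let Assumptions \ref{asm:dgp}--\ref{asm:loss} hold with $r\ne2$. For all $K,T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\hat\theta)\le\inf_{\theta\in\Theta}R(\theta)+C\nu^{\min\{1/2,\,1-1/r\}}+\frac{C}{\delta^{1/r}\,T^{1-1/r}} .
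\]
For $r=2$ the same holds with $\nu^{1/2}$ replaced by $\nu^{1/2}\log^2(e/\nu)$.
\end{thm}

To compare with BL, let $r\ge6$. At their confidence level $\delta=1/\log T$ the bound is $C\sqrt{(p+\log\log T)/T}$. At their rate $\sqrt{p\log T/T}$ the failure probability falls from $1/\log T$ to $T^{1-r/2}\le T^{-2}$.

A larger gain comes from combining two forecasts. For $a=(\theta,\theta',\lambda)\in\Theta^2\times[0,1]$ define $f_{a\,t}\in\mathcal F$ by
\begin{equation}\label{eq:comb}
\psi'(f_{a\,t})=(1-\lambda)\psi'(f_{\theta\,t})+\lambda\psi'(f_{\theta'\,t}).
\end{equation}
This is a weighted arithmetic mean for the square loss, a harmonic mean for QLIKE and a geometric mean for the Poisson loss. We define $R_T(a)$ and $R(a)$ as above and identify $\theta$ with $(\theta,\theta,0)$. The \emph{two-step ERM} is
\[
\tilde a=(\hat\theta,\tilde\theta,\tilde\lambda),\qquad
(\tilde\theta,\tilde\lambda)\in\arg\min_{\theta\in\Theta,\,\lambda\in[0,1]}R_T(\hat\theta,\theta,\lambda).
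\]

\begin{thm}\label{thm:star}
Let Assumptions \ref{asm:dgp}--\ref{asm:loss} hold. For all $K,T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\tilde a)\le\inf_{\theta\in\Theta}R(\theta)+C\Big(\frac pT\Big)^{1-1/r}+\frac{C}{\delta^{1/r}\,T^{1-1/r}} .
\]
\end{thm}

The procedure uses neither $r$ nor $\delta$, so it adapts to the number of moments. The best rule need not exist or be unique. Integrating over $\delta$ shows that the expected excess risk is at most $C(p/T)^{1-1/r}$ for $\tilde a$ and, if $r\neq2$, at most $C(p/T)^{\min\{1/2,1-1/r\}}$ for $\hat\theta$.

These orders cannot be improved. Call a \emph{forecasting method} any sequence of measurable functions $\check f_t(Y_0,\dots,Y_{t-1})$, and a \emph{selection procedure} any measurable $\check\theta(Y_0,\dots,Y_T)\in\Theta$. Let $\Theta_K$ be the set of rules with $\alpha_{0k}=\beta_{1k}=0$ and $\alpha_{1k}\in\{1/4,1/2\}$.

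\begin{thm}\label{thm:lower}
Consider the square loss and fix $r>1$, $\gamma>0$ and $f_0$. There are $A$, $\rho$, $T_0$ and $c>0$ with the following property. Let $\mathcal P$ be the class of processes that satisfy Assumption \ref{asm:dgp} with $(r,A,\rho)$, and let $T\ge T_0$ and $1\le K\le T$.
\begin{enumerate}
\item[(i)] If $\Theta\supseteq\Theta_K$, every forecasting method satisfies
\[
\sup_{\mathcal P}\E\big[R(\check f)-\inf_\Theta R\big]\ge c\,(p/T)^{1-1/r}.
\]
\item[(ii)] If $\Theta=\Theta_K$, every selection procedure satisfies
\[
\sup_{\mathcal P}\E\big[R(\check\theta)-\inf_\Theta R\big]\ge c\sqrt{p/T}.
\]
\item[(iii)] The bound in (ii) also holds for the ARMA(1,1) class with $K=1$ and $\Theta=[-1,1]\times[1/8,1]\times[0,1/2]$.
\end{enumerate}
\end{thm}

Thus there is a transition at four moments. Below it the ERM is minimax optimal among all methods. Above it the ERM is optimal among selection procedures, in the worst case over $\Theta$, and combination is faster by a power of $p/T$. Part (iii) shows that a convex parameter set does not remove this gap.

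\subsection{Additional Discussion}

The ERM itself attains the fast rate when the class is nearly correctly specified. Let $Y_t^*$ and $f^*_{\theta\,t}$ be the two-sided stationary versions of the data and the forecasts. Put $\mu^*=\E[Y_0^*\mid Y^*_{-1},Y^*_{-2},\dots]$ and $\mathcal A(\theta)=\E L(\mu^*,f^*_{\theta\,0})$.

\begin{cor}\label{cor}
Let Assumptions \ref{asm:dgp}--\ref{asm:loss} hold and let $\mu^*\in\mathcal F$ almost surely. For all $K,T\ge1$ and $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\hat\theta)\le\inf_\Theta R+\varepsilon\inf_\Theta\mathcal A+\frac C\varepsilon\,\frac{p^{1-1/r}+\delta^{-1/r}}{T^{1-1/r}} .
\]
\end{cor}

The lower bounds are minimax statements over $\mathcal P$, the class on which the upper bounds are uniform. The hard processes depend on $T$ and have finitely many states, and a particular process may allow a faster rate. We do not claim that the logarithm in Theorem \ref{thm:erm} at $r=2$ is needed. Like BL, we do not address the cost of computing a global minimizer.

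\section{Applications}\label{sec:app}

We take $K=1$ in the three forecasting examples of BL. Assumption \ref{asm:dgp} is verified in Appendix \ref{app:B}.

\paragraph{AR(1) plus noise.}
Let $Y_t$ be a stable Gaussian AR(1) observed with Gaussian noise, and use the square loss. Assumption \ref{asm:dgp} holds for every $r$. If $\Theta$ contains the steady state Kalman filter, then $\inf_\Theta\mathcal A=0$. Corollary \ref{cor} then bounds the excess risk of the ERM by $O_p(T^{-1+\epsilon})$ for every $\epsilon>0$. The two-step ERM has this guarantee whether or not $\Theta$ contains the filter.

\paragraph{Volatility from returns.}
Let $Y_t=\sigma_t^2z_t^2$, where $\log\sigma_t^2$ is a stable Gaussian AR(1) and $z_t$ is independent Gaussian noise. Under QLIKE the ERM is the quasi-maximum likelihood estimator of a misspecified GARCH(1,1). Assumption \ref{asm:dgp} again holds for every $r$. By Theorem \ref{thm:star}, a weighted harmonic mean of two fitted GARCH(1,1) forecasts performs as well as the best one up to $O_p(T^{-1+\epsilon})$.

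\paragraph{Volatility from realized measures.}
Let $Y_t$ satisfy Assumption \ref{asm:dgp} and be unbiased for $\sigma_t^2$ given $\sigma_t^2$ and the past. By \eqref{eq:dual}, loss differences are affine in the target. As BL observe, the excess risk is therefore unchanged when the target $Y_t$ is replaced by $\sigma_t^2$. Theorems \ref{thm:erm} and \ref{thm:star} thus apply to the latent volatility.

\section{Proof of Theorems \ref{thm:erm} and \ref{thm:star}}\label{sec:proof}

\subsection{Histories and Layers}

A \emph{history} is a nonempty finite or infinite sequence $u=(u_0,u_1,\dots)$ in $\mathcal Y$, listed from the most recent value backwards, for which the following sums are finite:
\[
d(u)=\sum_i\tau^{2i}(1+|u_i|),\quad D(u)=\sum_i\tau^{i}(1+|u_i|),\quad w(u)=\sum_i\tau^i(1+|u_i|^{2r}).
\]
We have $1\le d\le D$ and, by Jensen's inequality, $D^{2r}\le Cw$. Write $u\sim_nu'$ if the first $n\ge1$ entries of $u$ and $u'$ exist and agree. Let $U_t=(Y_t,\dots,Y_0)$ and $U_t^*=(Y_t^*,Y^*_{t-1},\dots)$, and set
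\[
\pi_Tg=\frac1T\sum_{t=1}^Tg(U_t),\qquad \pi g=\E g(U_0^*).
\]
Then $w(U_t)\le W_t$ and $\pi w\le C$.

Let $f_\theta(u)$ be the forecast of $u_0$ that \eqref{eq:rec} produces from the earlier entries, so that $f_{\theta\,t}=f_\theta(U_t)$. For infinite $u$ it is the limit over finite truncations. Define $f_a(u)$ by \eqref{eq:comb} and put $\eta_a=\psi'(f_a)$. For a \emph{pair} $s=(a,a')$ of combinations, let
\[
G_s(u)=L(u_0,f_a(u))-L(u_0,f_{a'}(u)),\qquad Q_s=(\eta_a-\eta_{a'})^2,\qquad F_s=G_s+\kappa Q_s .
\]
Here $\kappa\in[0,1]$ is fixed, and no constant below depends on it.

\begin{lemma}\label{lem:F}
(i) $|F_s|\le Cd\sqrt{Q_s}$ and $Q_s\le Cd^2$.

(ii) If $u\sim_nu'$, then $|F_s(u)-F_s(u')|\le C\tau^n(D(u)+D(u'))^2$.

(iii) For each $\Delta\in(0,1]$ the pairs can be partitioned into at most $(C/\Delta)^{Cp}$ cells. Each cell has a Borel set $B\subseteq\mathbb R$ such that $\Lambda(u)=\Delta+\sum_{i\ge1}\tau^i\mathbf 1_B(u_i)$ satisfies
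\[
\pi(w\Lambda)\le C\Delta,\qquad |F_s-F_{s'}|\le Cd^2\Lambda\quad\text{for all $s,s'$ in the cell.}
\]
\end{lemma}

We now cut $F_s$ into layers. Let $\xi(x)=\min\{1,(2-x)_+\}$ and, for $j\ge0$,
\[
\chi_j=\xi(d^2/2^j)-\xi(d^2/2^{j-1}),\qquad \omega_j=2^{-jr}.
\]
The $\chi_j$ are nonnegative and sum to one, and $\chi_j$ vanishes unless $2^{j-1}<d^2<2^{j+1}$. In particular $\chi_j\le C\omega_jw$.

\begin{defn}
A measurable function $g$ of histories is $\omega$-regular if $|g|\le1\wedge\omega w$ and $|g(u)-g(u')|\le\omega\tau^n(w(u)+w(u'))$ whenever $u\sim_nu'$.
\end{defn}

\begin{lemma}\label{lem:layer}
There is a constant $C_0$ such that $g_{js}=\chi_jF_s/(C_02^j)$ and $\chi_j\Lambda/C_0$ are $\omega_j$-regular, for every $j\ge0$, every pair $s$ and every $\Lambda$ in Lemma \ref{lem:F}.
\end{lemma}

The next lemma says that the dependence of a layer on the distant past is proportional to its weight $\omega$. This allows short blocks for rare layers.

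\begin{lemma}\label{lem:forget}
Let $g$ be $\omega$-regular and let $\Phi:[-1,1]^m\to\mathbb R$ be 1-Lipschitz for the $\ell_1$ norm. If $n\ge1$, $t_0\ge0$ and $t\ge t_0+2n$, then
\[
\big|\E_{t_0}\Phi(g(U_t),\dots,g(U_{t+m-1}))-\E\Phi(g(U_1^*),\dots,g(U_m^*))\big|\le Cm\,(1\wedge\omega\tau^nW_{t_0}).
\]
Moreover, $|\mathrm{Cov}(g(U_0^*),g(U_i^*))|\le C\omega\tau^{i/2}$ for $i\ge0$.
\end{lemma}

\subsection{Performance Bounds for Selection and Combination}

Define
\[
b=\nu^{-1/r},\qquad \phi(x)=x\wedge x^{1/r},\qquad \Gamma=\frac1T\sum_{t=0}^T\phi(\nu W_t).
\]
Since $W_t\ge1$, we have $\Gamma\ge\nu\ge1/T$. The statistic $\Gamma$ will absorb the errors from truncation, blocking and discretization.

\begin{prop}\label{prop:gamma}
With probability at least $1-\delta$, $\;b\Gamma\le C\nu^{1-1/r}+C\delta^{-1/r}T^{1/r-1}$.
\end{prop}

\begin{prop}\label{prop:bern}
Let $g$ be $\omega$-regular and let $\ell\ge1$ be an integer with $\omega\tau^\ell\le\nu$. Put $\sigma^2(g)=\ell^{-1}\mathrm{Var}\sum_{t=1}^\ell g(U_t^*)$. For $0<\zeta\le1/(2\ell)$ and $x>0$, with probability at least $1-6e^{-x}$,
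\[
|(\pi_T-\pi)g|\le\zeta\sigma^2(g)+\frac{3x}{\zeta T}+C\ell\,\Gamma .
\]
\end{prop}

The heavy-tailed variable $\Gamma$ is the same for every $g$, so it is unaffected by a union bound. This removes the link between $p$ and $r$ in BL.

\begin{prop}\label{prop:unif}
Fix $\varepsilon\in(0,1]$. With probability at least $1-C\delta$, every pair $s$ satisfies
\begin{align}
|(\pi_T-\pi)F_s|&\le\varepsilon\,\pi Q_s+C\varepsilon^{-1}b\Gamma,\label{eq:fast}\\
|(\pi_T-\pi)F_s|&\le C\nu^{\min\{1/2,\,1-1/r\}}+Cb\Gamma.\label{eq:slow}
\end{align}
If $r=2$, the first term on the right of \eqref{eq:slow} is multiplied by $\log^2(e/\nu)$.
\end{prop}

\begin{prop}\label{prop:cond}
Let $\Xi=\E[W_T^{1/r}\mid Y_0,\dots,Y_T]$. Then $\E\Xi^r\le C$ and, almost surely, $|R(a)-R(a')-\pi G_{(a,a')}|\le C\Xi/T$ for all $a,a'$.
\end{prop}

\begin{prop}\label{prop:margin}
If $\kappa=1/(24C_\psi)$, then $\pi_TF_{(\tilde a,\theta)}\le0$ for every $\theta\in\Theta$.
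\end{prop}

\begin{proof}[Proof of Theorems \ref{thm:erm} and \ref{thm:star}]
Markov's inequality gives $\Xi\le C\delta^{-1/r}$ with probability at least $1-\delta$. We work on the intersection of this event with those of Propositions \ref{prop:gamma} and \ref{prop:unif}.

For Theorem \ref{thm:erm}, take $\kappa=0$ and $s=(\hat\theta,\theta)$. Since $\pi_TG_s\le0$, the right side of \eqref{eq:slow} bounds $\pi G_s$ for every $\theta$.

For Theorem \ref{thm:star}, take $\kappa=\varepsilon=1/(24C_\psi)$ and $s=(\tilde a,\theta)$. Proposition \ref{prop:margin} and \eqref{eq:fast} give, for every $\theta$,
\[
\pi G_s=\pi F_s-\kappa\,\pi Q_s\le(\pi-\pi_T)F_s-\kappa\,\pi Q_s\le Cb\Gamma .
\]
Also $\nu^{1-1/r}\le(p/T)^{1-1/r}+C\delta^{-1/r}T^{1/r-1}$.

In both cases Propositions \ref{prop:gamma} and \ref{prop:cond} yield the stated bound with probability at least $1-C\delta$. Replacing $\delta$ by $\delta/C$ changes only the constants.
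\end{proof}

\section{Conclusions}\label{sec:end}

For recursive threshold forecasts of a series with $2r$ moments, the optimal excess risk is of order $(p/T)^{1-1/r}$. With fewer than four moments, empirical risk minimization attains it. With more, any procedure that selects one recursion can be held to $\sqrt{p/T}$, whereas a combination of two recursions is optimal. Estimating the thresholds changes neither rate.

\appendix

\section{Proofs for Sections \ref{sec:erm} and \ref{sec:proof}}

\begin{proof}[Proof of Lemma \ref{lem:F}]
Write $u^{(i)}=(u_i,u_{i+1},\dots)$, so that $d(u^{(i)})\le\tau^{-2i}d(u)$. Iterating \eqref{eq:rec} and using $\overline\beta\le\tau^3$ gives $|f_\theta|\le Cd$. If $u\sim_nu'$, it also gives
\begin{equation}\label{eq:mem}
|f_\theta(u)-f_\theta(u')|\le\overline\beta^{\,n-1}|f_\theta(u^{(n-1)})-f_\theta(u'^{(n-1)})|\le C\tau^n(d(u)+d(u')).
\end{equation}
In particular, the limit that defines $f_\theta$ on infinite histories exists and lies in $\mathcal F$. Let $\Delta_{\theta\theta'}(y)$ be the largest absolute difference between the three coefficients that $\theta$ and $\theta'$ apply after observing $y$. Subtracting the two recursions and iterating,
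\begin{align}
|f_\theta(u)-f_{\theta'}(u)|&\le\sum_{i\ge1}\overline\beta^{\,i-1}\Delta_{\theta\theta'}(u_i)\big(1+|u_i|+|f_{\theta'}(u^{(i)})|\big)\notag\\
&\le Cd(u)\sum_{i\ge1}\tau^i\Delta_{\theta\theta'}(u_i).\label{eq:lip}
\end{align}

A combined forecast lies between its two components. Hence $|f_a|\le Cd$ and $|\eta_a-\psi'(f_0)|\le Cd$, and (i) follows from \eqref{eq:dual}. If $u\sim_nu'$, then $u_0=u_0'$ and the same facts give
\[
|F_s(u)-F_s(u')|\le C(d(u)+d(u'))\max_{\bar a\in\{a,a'\}}|\eta_{\bar a}(u)-\eta_{\bar a}(u')|.
\]
Part (ii) now follows from \eqref{eq:mem} and the Lipschitz property of $\psi'$.

For (iii), consider the measure $\mu(B)=\pi\big(w(u)\sum_{i\ge1}\tau^i\mathbf 1_B(u_i)\big)$ on $\mathbb R$. Its mass is at most $C$. Let $N=\lceil K/\Delta\rceil$. Cutting at quantiles of $\mu$ partitions $\mathbb R$ into at most $2N$ pieces, each a single point or an open interval of mass at most $C/N$.

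Classify a rule by the pieces that contain its thresholds and by its coefficients up to accuracy $\Delta$. Since the thresholds are ordered, the number of classes is at most
\[
\binom{2N+K}{K}(C/\Delta)^p\le(5e/\Delta)^K(C/\Delta)^p .
\]
For a given class, let $B_0$ be the union of the open pieces that contain a threshold. Then $\mu(B_0)\le C\Delta$. A point outside $B_0$ is assigned the same regime number by all rules of the class. Hence $\Delta_{\theta\theta'}\le\Delta+C\mathbf 1_{B_0}$ within the class.

A pair involves four rules and two weights. Define its cell by the classes of the rules and by the weights up to accuracy $\Delta$, and let $B$ be the union of the four sets $B_0$. Then $\pi(w\Lambda)=\Delta\,\pi w+\mu(B)\le C\Delta$. By \eqref{eq:lip}, $\eta_a$ and $\eta_{a'}$ vary by at most $Cd\Lambda$ within a cell. By \eqref{eq:dual} and (i), $F_s$ varies by at most $Cd^2\Lambda$.
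\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:layer}]
Let $h$ denote $2^{-j}F_s$ or $\Lambda$. Where $\chi_j\ne0$ we have $|h|\le C$, so $|\chi_jh|\le C(1\wedge\omega_jw)$.

Let $u\sim_nu'$. There is nothing to prove if $\chi_j$ vanishes at both histories, so assume by symmetry that $\chi_j(u)\ne0$. Then $E=2^{-j}(D(u)+D(u'))^2\ge1/2$. Since $|d(u)-d(u')|\le\tau^n(D(u)+D(u'))$, we have $|\chi_j(u)-\chi_j(u')|\le C\tau^nE$. Also $|h(u)-h(u')|\le C\tau^nE$, by Lemma \ref{lem:F}(ii) or by the definition of $\Lambda$. Therefore
\begin{align*}
|(\chi_jh)(u)-(\chi_jh)(u')|&\le|h(u)|\,|\chi_j(u)-\chi_j(u')|+|h(u)-h(u')|\\
&\le C\tau^nE\le C\tau^nE^r\le C\omega_j\tau^n(w(u)+w(u')).
\end{align*}
The claim follows for $C_0$ large enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:forget}]
We may assume $\Phi(0)=0$, so that the difference is at most $2m$. Delete from each of $U_t,\dots,U_{t+m-1}$ all observations before time $t-n+1$. This preserves the first $n$ entries and does not increase $w$. It therefore changes $\Phi$ by at most $2\omega\tau^n\sum_{i<m}W_{t+i}$. By \eqref{eq:drift}, the $\E_{t_0}$-expectation of this error is at most $Cm\omega\tau^nW_{t_0}$. The same deletion in $U^*_t,\dots,U^*_{t+m-1}$ has expected error at most $Cm\omega\tau^n$.

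Let $v(z)$ be the expectation of the truncated expression given $Z_{t-n+1}=z$. This function is the same for both chains. From $|g|\le\omega w$ and $P^iV\le CV$ we get $|v|\le Cm\omega V$. Since $t-n+1\ge t_0+n$, Assumption \ref{asm:dgp} gives
\[
|\E_{t_0}v(Z_{t-n+1})-\pi_Zv|\le Cm\omega\rho^nV(Z_{t_0}).
\]
Adding the three errors proves the first claim.

The same argument applies to the stationary chain $\{Z_t^*\}$ given its past at time $0$, with $W_0$ replaced by $\sum_{l\ge0}\tau^lV(Z^*_{-l})$, whose mean is at most $C$. For $i\ge2$, take $m=1$ and $n=\lfloor i/2\rfloor$ to get
\[
\E\big|\E[g(U_i^*)\mid Z_l^*,\,l\le0]-\pi g\big|\le C\omega\tau^{i/2}.
\]
As $|g|\le1$, this bounds the covariance. For $i\le1$ use $\pi g^2\le C\omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gamma}]
Let $X_t=\phi(\nu W_t)$, so that $\E X_t^r\le C_1\nu$. Fix a constant integer $m\ge1$ with $C_1\tau^m\le4^{-r}$. The function $\phi$ is increasing, concave and subadditive, and $\phi(4^{-r}x)\le\phi(x)/4$. Jensen's inequality and \eqref{eq:drift} thus give $\E_{t-m}X_t\le X_{t-m}/4+C_1\nu$. With $X_t'=X_t-2\E_{t-m}X_t$, summation yields
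\begin{equation}\label{eq:absorb}
\tfrac12T\Gamma\le\sum_{t<m}X_t+\sum_{t=m}^TX_t'+2C_1T\nu .
\end{equation}

We bound the second sum by a one-sided variant of the Burkholder--Rosenthal inequality. For all real $x$ and $y$,
\[
(x+y)_+^r\le x_+^r+rx_+^{r-1}(y+|y|/3)+C|y|^r .
\]
This is clear for $x\le0$. For $x>0$, homogeneity reduces it to $x=1$. It then holds for small $|y|$ by differentiability, and for the remaining $y$ when $C$ is large.

Now $\E_{t-m}X_t'=-\E_{t-m}X_t$ and $\E_{t-m}|X_t'|\le3\E_{t-m}X_t$, so $\E_{t-m}(X_t'+|X_t'|/3)\le0$. Apply the inequality successively along a residue class modulo $m$, with $y=X_t'$ and $x$ the preceding partial sum. The sum over that class then satisfies $\E(\sum X_t')_+^r\le C\sum\E X_t^r\le CT\nu$. By \eqref{eq:absorb} and Minkowski's inequality,
\[
\|(\Gamma-4C_1\nu)_+\|_{L_r}\le C\nu^{1/r}T^{1/r-1}.
\]
Apply Markov's inequality and multiply by $b$.
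\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bern}]
For $3\le k\le T/\ell$ let $S_k=\sum_{t=(k-1)\ell+1}^{k\ell}(g(U_t)-\pi g)$. At most $3\ell$ time points belong to none of these blocks. They contribute at most $6\ell/T\le6\ell\Gamma$ to $|(\pi_T-\pi)g|$.

On $[-1,1]^\ell$ the function $\exp\{\zeta\sum_i(x_i-\pi g)\}$ has exponent in $[-1,1]$ and is $e\zeta$-Lipschitz. Since $e^z\le1+z+z^2$ for $|z|\le1$, its stationary mean is at most $1+\zeta^2\ell\sigma^2(g)$. Apply Lemma \ref{lem:forget} with $m=n=\ell$ and $t_0=(k-3)\ell$, and use $1\wedge\omega\tau^\ell W\le\phi(\nu W)$. This gives
\[
\E_{(k-3)\ell}\,e^{\zeta S_k}\le e^{\zeta N_k},\qquad N_k=\zeta\ell\sigma^2(g)+C\ell\,\phi(\nu W_{(k-3)\ell}).
\]
The variable $N_k$ is known at time $(k-3)\ell$. Along each residue class of $k$ modulo 3, the products of $e^{\zeta(S_k-N_k)}$ therefore form a supermartingale. By Markov's inequality, the sum of $S_k-N_k$ over the class is at most $x/\zeta$ with probability at least $1-e^{-x}$. Add the three classes, note that $\sum_kN_k\le T\zeta\sigma^2(g)+C\ell T\Gamma$, and repeat the argument for $-g$.
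\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unif}]
Within a layer we use chaining with brackets, a technique developed for mixing sequences by Doukhan, Massart and Rio (1995). Let $J=\lfloor\log_2b\rfloor$.

\emph{Step 1: the layers $j\ge J$.} The function $\overline\chi=\sum_{j\ge J}\chi_j$ vanishes unless $d^2>b/4$, in which case $\nu w\ge c$. Hence $\overline\chi|F_s|\le C\overline\chi w^{1/r}\le Cb\,\phi(\nu w)$, and
\begin{equation}\label{eq:top}
(\pi_T+\pi)(\overline\chi|F_s|)\le Cb\Gamma+Cb\nu\le Cb\Gamma .
\end{equation}
This finishes the proof if $J=0$. Otherwise $\nu<1$, so $T\nu=p+\log(1/\delta)$.

\emph{Step 2: discretizing a layer $j<J$.} Put $m=J-j$ and $q_j=\min\{j+1,m\}$. Then $\omega_j\le4^{rm}\nu$, so there is an integer $1\le\ell\le Cm$ with $\omega_j\tau^\ell\le\nu$.

For $k=1,\dots,m$, take the partition of Lemma \ref{lem:F}(iii) with $\Delta=4^{-rk}$ and fix a representative in each cell. Given $g=g_{js}$, let $g^k=g_{js'}$, where $s'$ represents the cell of $s$. Let $\Lambda^k=\chi_j\Lambda/C_0$ for that cell, and put $g^0=0$. Lemma \ref{lem:F}(iii) and $\chi_j\le C\omega_jw$ give
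\begin{equation}\label{eq:bracket}
|g-g^k|\le C\Lambda^k,\qquad \pi\Lambda^k\le C\omega_j4^{-rk},\qquad\pi\Lambda^m\le C\nu .
\end{equation}

At resolution $k$ we apply Proposition \ref{prop:bern} to $h^k=(g^k-g^{k-1})/2$. At resolution $m$ we also apply it to $g^m$ and $\Lambda^m$. All these functions are $\omega_j$-regular. As $s$ varies, there are at most $e^{C_2pk}$ of them at resolution $k$, for a constant $C_2$. We take
\[
x=\log(1/\delta)+q_j+(C_2p+1)k\le Cq_jk\,T\nu
\]
and the deterministic values of $\zeta$ given below. The total failure probability, over all layers and resolutions, is at most $6\delta\sum_j\sum_ke^{-q_j-k}\le C\delta$. From now on we work outside this failure event.

\emph{Step 3: two bounds for a layer.} Every $h$ satisfies $\sigma^2(h)\le\ell\,\pi h^2$. For $\Lambda^m$ take $\zeta=1/(2\ell)$. Since $0\le\Lambda^m\le1$, we obtain $\pi_T\Lambda^m\le2\pi\Lambda^m+Cm^3\Gamma$. By \eqref{eq:bracket},
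\begin{equation}\label{eq:disc}
(\pi_T+\pi)|g-g^m|\le Cm^3\Gamma .
\end{equation}
For $g^m$ take $\zeta=\varepsilon'/\ell$, with $\varepsilon'\in(0,1/2]$ fixed in Step 4. We have $\pi(g^m)^2\le\pi g^2+2\pi|g-g^m|\le\pi g^2+C\nu$. Together with \eqref{eq:disc} this gives
\begin{equation}\label{eq:layerfast}
|(\pi_T-\pi)g|\le\varepsilon'\pi g^2+Cm^3\Gamma/\varepsilon' .
\end{equation}

Next, $\pi(h^k)^2\le\pi|h^k|\le C\omega_j4^{-k}$, by \eqref{eq:bracket} for $k\ge2$ and by regularity for $k=1$. The covariance bound of Lemma \ref{lem:forget} then gives
\[
\sigma^2(h^k)\le C\omega_j\sum_{i\ge0}\min\{4^{-k},\tau^{i/2}\}\le C\omega_j2^{-k}.
\]
With $\zeta=\min\{1/(2\ell),2^{k/2}\sqrt{\nu/\omega_j}\}$ we get $|(\pi_T-\pi)h^k|\le Cq_jk2^{-k/2}\sqrt{\omega_j\nu}+Cm^3\Gamma$. Since $g^m=2\sum_{k\le m}h^k$, summing over $k$ and using \eqref{eq:disc} yields
\begin{equation}\label{eq:layerslow}
|(\pi_T-\pi)g|\le Cq_j\sqrt{\omega_j\nu}+Cm^4\Gamma .
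\end{equation}

\emph{Step 4: summing the layers.} We have $F_s=\overline\chi F_s+\sum_{j<J}C_02^jg_{js}$ and
\[
\sum_{j<J}2^j(J-j)^4\le C2^J\le Cb .
\]
By Lemma \ref{lem:F}(i), $F_s^2\le C2^jQ_s$ wherever $\chi_j\neq0$. Hence, for a constant $C_3\ge1$,
\[
\sum_{j<J}C_02^j\,\pi g_{js}^2\le C_3\sum_{j<J}\pi(\chi_jQ_s)\le C_3\,\pi Q_s .
\]
With $\varepsilon'=\varepsilon/(2C_3)$, inequalities \eqref{eq:top} and \eqref{eq:layerfast} give \eqref{eq:fast}.

Inequalities \eqref{eq:top} and \eqref{eq:layerslow} give the bound $C\sqrt\nu\sum_{j<J}q_j2^{j(1-r/2)}+Cb\Gamma$. If $r>2$, the sum is at most $C$ because $q_j\le j+1$. If $r<2$, it is at most $Cb^{1-r/2}=C\nu^{1/2-1/r}$ because $q_j\le J-j$. If $r=2$, it is at most $J^2$. This proves \eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cond}]
The moment bound follows from Jensen's inequality and \eqref{eq:drift}. Take $\kappa=0$, so that $G_s=\sum_{j\ge0}C_02^jg_{js}$, with partial sums dominated by $Cw^{1/r}$. For $i\ge2$, Lemma \ref{lem:forget} gives
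\[
|\E_TG_s(U_{T+i})-\pi G_s|\le C\sum_{j\ge0}2^j\big(1\wedge2^{-jr}\tau^{i/2}W_T\big)\le C(\tau^{i/2}W_T)^{1/r}.
\]
The last step sums two geometric series and uses $r>1$. For $i=1$ the final bound follows from $|G_s|\le Cw^{1/r}$, Jensen's inequality and \eqref{eq:drift}. When $\E_T$ is computed from the kernel $P$, these bounds hold for all $s$ at once. Sum over $i\le M$, divide by $M\ge\gamma T$, and integrate with respect to the conditional law of $Z_0,\dots,Z_T$ given the observations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:margin}]
By \eqref{eq:dual}, the forecast corresponding to $(\eta_a+\eta_{a'})/2$ has empirical risk at most
\[
\tfrac12R_T(a)+\tfrac12R_T(a')-\pi_TQ_{(a,a')}/(8C_\psi).
\]
For the pairs $(\hat\theta,\theta)$ and $(\hat\theta,\tilde a)$ these midpoints are $(\hat\theta,\theta,1/2)$ and $(\hat\theta,\tilde\theta,\tilde\lambda/2)$. Both are candidates in the second step, so their empirical risks are at least $R_T(\tilde a)$. Using $R_T(\hat\theta)\le R_T(\theta)$, we obtain
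\[
\pi_TQ_{(\hat\theta,\theta)}\le8C_\psi[R_T(\theta)-R_T(\tilde a)],\qquad
\pi_TQ_{(\hat\theta,\tilde a)}\le4C_\psi[R_T(\theta)-R_T(\tilde a)].
\]
The claim follows from $Q_{(\tilde a,\theta)}\le2Q_{(\hat\theta,\theta)}+2Q_{(\hat\theta,\tilde a)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $s=(\hat\theta,\theta)$. Loss differences are affine in the target, so $\pi G_s=\mathcal A(\hat\theta)-\mathcal A(\theta)$. Taking $y=v'=\mu^*$ in \eqref{eq:dual} gives $L(\mu^*,v)\ge(\psi'(v)-\psi'(\mu^*))^2/(2C_\psi)$. Hence $\pi Q_s\le4C_\psi(\mathcal A(\hat\theta)+\mathcal A(\theta))$. Apply \eqref{eq:fast} with $\kappa=0$ and with $\varepsilon/(16C_\psi)$ in place of $\varepsilon$. Since $\pi_TG_s\le0$, rearranging gives $\mathcal A(\hat\theta)\le(1+\varepsilon)\mathcal A(\theta)+Cb\Gamma/\varepsilon$ for every $\theta$. Thus $\sup_\theta\pi G_s\le\varepsilon\inf_\Theta\mathcal A+Cb\Gamma/\varepsilon$, and we conclude as for Theorem \ref{thm:star}.
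\end{proof}

\section{Ergodicity and Lower Bounds}\label{app:B}

We use Harris' theorem in the form given by Hairer and Mattingly (2011). Let $V\ge1$ satisfy $PV\le\lambda_0V+L_0$ with $\lambda_0\in(0,1)$. Suppose that, for some $V_0>2L_0/(1-\lambda_0)$, some $\epsilon_0>0$ and some probability measure $m_0$, we have $P(z,\cdot)\ge\epsilon_0m_0$ whenever $V(z)\le V_0$. Then there is a unique invariant law $\pi_Z$, and it satisfies $\pi_ZV\le L_0/(1-\lambda_0)$. Moreover, the displayed inequality of Assumption \ref{asm:dgp} holds with $A$ and $\rho$ depending only on $(\lambda_0,L_0,V_0,\epsilon_0)$.

\paragraph{Verification of Assumption \ref{asm:dgp}.}
The processes of BL start at a fixed point and satisfy
\[
Y_t=g_{y1}(H_t)+g_{y2}(H_t)\epsilon_{Yt},\qquad H_t=g_{h1}(H_{t-1})+g_{h2}(H_{t-1})\epsilon_{Ht}.
\]
The innovations are independent i.i.d.\ sequences with $2r$ moments. The four functions are bounded on bounded sets, $g_{y1}$ and $g_{y2}$ grow at most linearly, and $\inf|g_{h2}|>0$. In addition,
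\[
|g_{h1}(h)|\le a_h|h|+o(|h|),\quad |g_{h2}(h)|\le b_h|h|+o(|h|),\quad \E(a_h+b_h|\epsilon_{Ht}|)^{2r}<1.
\]
The density of $\epsilon_{Ht}$ is bounded below on compact subsets of $\mathbb R$, or of $(0,\infty)$ when $H_t$ is positive, in which case $g_{h2}>0$.

Let $P_H$ be the kernel of $H_t$ and $V_H=1+|h|^{2r}$. Dominated convergence gives $\limsup_{|h|\to\infty}P_HV_H/V_H<1$, and local boundedness then gives the drift inequality. On any bounded set of $h$, let $\bar g=\sup|g_{h1}|$. The transition density is uniformly bounded below on $[\bar g+1,\bar g+2]$, so Harris' theorem applies to $H_t$.

Put $Z_t=(H_t,Y_t)$ and $V=V_H+|y|^{2r}$. If $|v|\le V$, then $\bar v(h)=\E v(h,g_{y1}(h)+g_{y2}(h)\epsilon_{Y1})$ is bounded in absolute value by a fixed multiple of $V_H$. Since $P^nv(h,y)=P_H^n\bar v(h)$ for $n\ge1$, Assumption \ref{asm:dgp} follows.

This argument works for any $r>1$. It covers the AR(1) plus noise for every $r$, and the choice $Y_t=H_t$ gives observation-driven nonlinear autoregressions. For the log-normal volatility model, take $H_t=\log\sigma_t^2$ and $V_H=e^{2r|h|}$. Then $P_HV_H/V_H\to0$ as $|h|\to\infty$, and $\E[Y_t^{2r}\mid H_t]$ is at most a multiple of $V_H(H_t)$. The same argument therefore applies for every $r$.

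\begin{proof}[Proof of Theorem \ref{thm:lower}(i) and (ii)]
We follow Assouad's method (see Tsybakov, 2009, Ch.~2). Let $n=T+M\le(2+\gamma)T$, and let $q,h\in(0,1/8]$ satisfy $nqh^2/K\le1/100$. Put $B=q^{-1/(2r)}$ and $y_k=B(1+k/K)$ for $k=1,\dots,K$.

For $\sigma\in\{-1,1\}^K$, let $Y_t=Z_t$ be the following chain on $\{0,y_1,\dots,y_K\}$, started at $0$. From $0$ it moves to each $y_k$ with probability $q/K$ and otherwise stays. From $y_k$ it stays with probability $3/8+h\sigma_k$ and otherwise moves to $0$. With $V=1+y^{2r}$ we have $PV\le V/2+1+4^r$ and $P(y,\{0\})\ge1/2$ for all $y$. By Harris' theorem, Assumption \ref{asm:dgp} holds with constants that depend only on $r$. Induction gives $\P(Y_t=y_k)\le2q/K$, so $\P(Y_t=0)\ge3/4$.

Suppose $\sigma$ and $\sigma'$ differ only in coordinate $k$. The Kullback--Leibler divergence between their transitions from $y_k$ is at most $(2h)^2/(3/16)$. By the chain rule, the divergence between the laws of $(Y_0,\dots,Y_n)$ is at most $43nqh^2/K<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

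For $T<t\le n$, say that a forecast \emph{errs} if, for some $k$, we have $Y_{t-1}=y_k$ and $\sigma_k(\check f_t-3y_k/8)\le0$. The minimum of the laws of $(Y_0,\dots,Y_{t-2})$ under $\sigma$ and $\sigma'$ gives mass at least $3/4-1/2$ to $\{Y_{t-2}=0\}$. Under both laws, a path in this event moves next to $y_k$ with probability $q/K$. The forecast then errs for at least one of $\sigma$ and $\sigma'$. Averaging over $\sigma$ and summing over $k$,
\begin{equation}\label{eq:err}
2^{-K}\sum_\sigma\P_\sigma(\check f_t\text{ errs})\ge q/8 .
\end{equation}
Let $\theta_\sigma\in\Theta_K$ have thresholds that separate the $y_k$ and slopes $\alpha_{1k}=3/8+\sigma_k/8$. It suffices to bound below the average over $\sigma$ of $\E_\sigma[R(\check f)-R(\theta_\sigma)]$.

(i) Take $h=1/8$ and $q=2^{-12}K/n$. After $y_k$ the rule $\theta_\sigma$ predicts the conditional mean, and an error costs at least $B^2/64$. After $0$ it predicts $0$ while the conditional mean lies in $[0,2qB]$, so any method gains at most $4q^2B^2$. By \eqref{eq:err}, the average excess risk is at least
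\[
qB^2/512-4q^2B^2\ge q^{1-1/r}/1024 .
\]

(ii) Take $q=1/8$ and $h=\frac18\sqrt{K/n}$. Every rule in $\Theta_K$ predicts $0$ after $0$, and $y_k/4$ or $y_k/2$ after $y_k$. The selected rule therefore agrees with $\theta_\sigma$ unless it errs. An error costs $y_k^2[(1/8+h)^2-(1/8-h)^2]\ge h/2$. By \eqref{eq:err}, the average excess risk is at least $h/128$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(iii)]
Let $\epsilon_t$ be i.i.d.\ uniform signs and let $I_t$ be an independent i.i.d.\ Bernoulli($v$) sequence, with $0<v<1/2$. Put $Y_t=(1-I_t)\epsilon_t+I_t\epsilon_{t-4}$. The chain $Z_t=(I_t,\epsilon_t,\dots,\epsilon_{t-4})$ reaches its invariant law in five steps, so Assumption \ref{asm:dgp} holds with $V=2$, $A=32$ and $\rho=1/2$.

The series has mean $0$ and variance $1$. Its only nonzero autocorrelation is $x=v(1-v)\in(0,1/4)$, at lag four. The stationary risk of $\theta=(\alpha_0,\alpha,\beta)$ is therefore $\overline R_x(\theta)=65/64+N(\theta)-xH(\theta)$, where
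\[
N=\frac{\alpha_0^2}{(1-\beta)^2}+\frac{\alpha^2}{1-\beta^2}-\frac1{64},\qquad
H=2\alpha\beta^3\Big(1-\frac{\alpha\beta}{1-\beta^2}\Big).
\]
On $\Theta$ we have $N\ge\beta^2/64$ and $0\le H\le2\beta^3$, with $H>0$ exactly when $\beta>0$. Thus $N/H\ge1/(128\beta)$, and $N/H$ attains a positive minimum $x_*$ over $\{\beta>0\}$ at some $\theta_1$. Evaluation at $(0,1/8,1/2)$ gives $x_*\le2/11<1/4$. The function $N-x_*H$ is nonnegative on $\Theta$ and vanishes at both $\theta_1$ and $\theta_0=(0,1/8,0)$. Consequently, for $x_\pm=x_*\pm h$ and every $\theta\in\Theta$,
\begin{align*}
&[\overline R_{x_-}(\theta)-\overline R_{x_-}(\theta_0)]+[\overline R_{x_+}(\theta)-\overline R_{x_+}(\theta_1)]\\
&\qquad=2(N-x_*H)(\theta)+hH(\theta_1)\ge hH(\theta_1).
\end{align*}
The two stationary excess risks of $\theta$ over $\Theta$ are therefore nonnegative numbers whose sum is at least $hH(\theta_1)$.

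Take $h=c_*/\sqrt T$ for a small absolute constant $c_*$. Since $0<x_*<1/4$, the corresponding values $v_\pm$ differ by $O(h)$ and are bounded away from $0$ and $1$. By Pinsker's inequality, the two laws of $(I_0,\dots,I_T)$ are within $1/2$ in total variation, and hence so are the two laws of the sample. Integrating against their minimum shows that any selection procedure has expected stationary excess risk at least $hH(\theta_1)/4$ under one of them. By Proposition \ref{prop:cond}, passing to $R$ changes the expected excess risk by at most $C/T$. This is at most $hH(\theta_1)/8$ for $T\ge T_0$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Alquier, P., Li, X. and Wintenberger, O. (2013). Prediction of time series by statistical learning: general losses and fast rates. \emph{Dependence Modeling} 1, 65--93.

Audibert, J.-Y. (2008). Progressive mixture rules are deviation suboptimal. \emph{Advances in Neural Information Processing Systems} 20.

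Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. \emph{Annals of Statistics} 37, 1591--1646.

Brownlees, C. and Gu\dh mundsson, G. S. (2023). Performance of empirical risk minimization for linear regression with dependent data. \emph{Econometric Theory}, doi:10.1017/S0266466623000348.

Brownlees, C. and Llorens-Terrazas, J. (2021). Empirical risk minimization for time series: nonparametric performance bounds for prediction. arXiv:2108.05184. Journal version: \emph{Journal of Econometrics} 244(1), 2024. Statements and numbering refer to the 2021 version.

Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. \emph{Annales de l'I.H.P. Probabilit\'es et Statistiques} 31, 393--427.

Giraud, C., Roueff, F. and Sanchez-Perez, A. (2015). Aggregation of predictors for nonstationary sub-linear processes and online adaptive forecasting of time varying autoregressive processes. \emph{Annals of Statistics} 43, 2412--2450.

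Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. \emph{Annals of Statistics} 36, 2183--2206.

Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1998). The importance of convexity in learning with squared loss. \emph{IEEE Transactions on Information Theory} 44, 1974--1980.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Conference on Learning Theory}. arXiv:1502.06134.

Mendelson, S. (2017). On aggregation for heavy-tailed classes. \emph{Probability Theory and Related Fields} 168, 641--674.

Rigollet, P. (2012). Kullback--Leibler aggregation and misspecified generalized linear models. \emph{Annals of Statistics} 40, 639--665.

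Roy, A., Balasubramanian, K. and Erdogdu, M. A. (2021). On empirical risk minimization with dependent and heavy-tailed data. \emph{Advances in Neural Information Processing Systems} 34.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vijaykumar, S. (2021). Localization, convexity, and star aggregation. \emph{Advances in Neural Information Processing Systems} 34.

Ziemann, I., Tu, S., Pappas, G. J. and Matni, N. (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.

\endgroup
\end{document}
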